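# A CONVERSE OF THE MASS CENTER LEMMA AND THE ESTIMATION OF FISHER'S INFORMATION ON THE CUBE

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

Introduction

1. The multivariate lemma without smoothness
2. The converse of the lemma
3. The distributions which have a score
4. The range of validity of the estimator
5. References

## INTRODUCTION

For a smooth positive density $f$, the mass center of a small cube of side $h$ is displaced from its middle point by about $\frac{h^2}{12}\nabla f/f$. On the line this is a lemma of Vincze, from which Csáki and Vincze (1975) derived an estimator of Fisher's information. Winzer (1980) carried the lemma and the estimator to $p$ dimensions. The same displacement underlies the mean shift of Fukunaga and Hostetler (1975).

Kernel estimators of the information go back to Bhattacharya (1967), and Cao, Dytso, Fauß, Poor and Feng (2020) gave finite sample bounds for them. These works, too, assume a differentiable density.

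Huber (1981) defines the information of an arbitrary distribution on the line by duality. Donoho (1988) estimates it by minimizing over a neighbourhood of the empirical distribution.

Bourgain, Brezis and Mironescu (2001), Fusco, Moscariello and Sbordone (2018) and Frank (2026) deduce weak differentiability from bounds on differences or mean oscillations. Their hypotheses involve absolute values, which allow no cancellation. A mass center records only $p$ signed moments, so on any one partition it can conceal a very irregular distribution.

We ask here whether the mass center lemma has a converse: *if the estimator stays bounded, must there be a density with finite information?*

Let $P$ be any distribution on the open unit cube. We divide the $j$-th side into $N+c_j$ equal parts, where the $c_j\ge0$ are fixed integers, and call $J_N$ the population value of Winzer's estimator of $E|\nabla f/f|^2$. We shall prove the following.

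a) If $P$ has a density, the whole sequence $J_N$ is bounded exactly when Fisher's information in the open cube is finite. It then converges to this information.

b) For cubic cells and $p\ge2$, the converse fails for some distributions with a singular part, and we determine all of them. The singular part lies on the hyperplanes $x_i=x_j$ and $x_i+x_j=1$. A bounded sequence $J_N$ still converges, and we compute its limit. In the plane the limit is

$$\iint\frac{|\nabla f|^2}{f}\,dx+2\sum_{\pm}\int_0^1\frac{(g_\pm')^2+[f]_\pm^2}{g_\pm}\,dt ,$$

where $g_\pm$ are densities along the two diagonals and $[f]_\pm$ are the jumps of $f$ across them.

c) If the $c_j$ are pairwise different, the exceptions disappear and a) holds for every distribution.

d) The estimator is bounded in probability, for every choice of $N=N(n)$ allowed by Winzer's growth condition, exactly when $J_N$ is bounded. It then converges to $\lim J_N$.

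To our knowledge the converse in a) is new even for $p=1$. Its proof combines the partitions for different $N$ by means of an identity of Davenport (1937) for the Möbius function. The arithmetic of $N$ matters: already on the line, the converse is false if only even values of $N$ are used.

## 1. THE MULTIVARIATE LEMMA WITHOUT SMOOTHNESS.

Let $P$ be a Borel probability measure on $Q=(0,1)^p$, and let $\|\cdot\|_r$ be the norm of $L^r(P)$. Fix integers $c_1,\dots,c_p\ge0$ and put $N_j=N+c_j$ for $N\ge1$. The cells of the $N$-th partition are

$$C=\prod_{j=1}^p\Big[\frac{k_j}{N_j},\frac{k_j+1}{N_j}\Big),\qquad 0\le k_j<N_j .$$

We write $E_N$ for conditional expectation given the cell. For $r=1,2$ and $g\in L^r(P)$,

$$\|E_Ng-g\|_r\to0 .\tag{1.1}$$

Indeed, $E_N$ is a contraction, and (1.1) is clear for the uniformly continuous functions, which are dense.

Let $M_N(x)$ and $S_N(x)$ be the middle point and the mass center of the cell containing $x$. With $\beta(t)=t-\lfloor t\rfloor-\frac12$ we have $(x-M_N(x))_j=\beta(N_jx_j)/N_j$. We define

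$$V_{N,j}=12N_j^2\,(S_N-M_N)_j=12N_j\,E_N\big[\beta(N_jx_j)\big],\qquad J_N=\int|V_N|^2\,dP .\tag{1.2}$$

Winzer writes $|C|^{-2/p}$ in place of $N_j^2$. The quotient of the two is $1$ for cubic cells and tends to $1$ in all our cases.

Let $A(x)$ be the symmetric matrix with $A_{ii}=1$ and, for $i\ne j$,

$$A_{ij}(x)=\begin{cases}\mathbf 1\{x_i=x_j\}-\mathbf 1\{x_i+x_j=1\}&\text{if }c_i=c_j,\\ 0&\text{if }c_i\ne c_j.\end{cases}$$

We say that $P$ has the *score* $v\in L^2(P;\mathbb R^p)$ if

$$\int A\nabla\varphi\,dP=-\int\varphi\,v\,dP\qquad\text{for all }\varphi\in C_c^1(Q).\tag{1.3}$$

By approximation it is enough to check this on $C_c^\infty(Q)$. The score is unique. We put $I_A(P)=\int|v|^2dP$ if it exists, and $I_A(P)=\infty$ otherwise.

Fisher's information is $I(P)=\int_Q|\nabla f|^2/f\,dx$ if $P$ has a density $f\in W^{1,1}(Q)$, and $I(P)=\infty$ otherwise. As in Winzer's work, $f$ need not vanish at the boundary. Throughout, $0/0=0$ and $a/0=\infty$ for $a>0$.

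**REMARK.** A finite measure on an open set whose first distributional derivatives are finite measures has a density. In fact its mollifications are bounded in $W^{1,1}_{\rm loc}$, and so relatively compact in $L^1_{\rm loc}$. If $A$ is the identity $P$-almost everywhere, (1.3) therefore says that $P$ has a density with $\nabla f=vf$. Hence

$$I_A(P)=I(P)\quad\text{if $P$ has a density, or if the $c_j$ are pairwise different.}\tag{1.4}$$

The first step is to integrate by parts inside one cell.

**LEMMA 1.1.** *Let $P$ have the score $v$. Then:*

*a) every hyperplane $x_i=\gamma$ has probability zero;*

*b) if $[a,b)$ is the $i$-th side of a cell $C$, and $\theta\in C^1[a,b]$ vanishes at $a$ and $b$, then*

$$\int_C\theta'(x_i)\,dP=-\int_C\theta(x_i)\,v_i\,dP .\tag{1.5}$$

**PROOF.** a) Take $\eta\in C_c^\infty(\mathbb R)$ with $\eta'(0)=1$, and put $\eta_k(t)=\eta(k(t-\gamma))/k$. Then $\eta_k\to0$ uniformly, and $\eta_k'$ tends boundedly to the indicator of $\{\gamma\}$. Apply the $i$-th component of (1.3) to $\eta_k(x_i)\chi(x)$, with $\chi\in C_c^\infty(Q)$. In the limit we get $\int_{\{x_i=\gamma\}}\chi\,dP=0$.

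b) Suppose first that $\theta$ has compact support in $(a,b)$. For $j\ne i$ choose a smooth $\chi_j$ with values in $[0,1]$, compactly supported in the interior of the $j$-th side, and equal to $1$ on that side except within $\delta$ of its ends. Put

$$\varphi(x)=\theta(x_i)\prod_{j\ne i}\chi_j(x_j).$$

If $j\neq i$ and $A_{ij}(x)\chi_j'(x_j)\ne0$, then $N_i=N_j$ and $x_i\in\{x_j,1-x_j\}$. So $x_i$ is within $\delta$ of a multiple of $1/N_i$, and $\theta(x_i)=0$ when $\delta$ is small. Thus

$$(A\nabla\varphi)_i=\theta'(x_i)\prod_{j\ne i}\chi_j(x_j).$$

We let $\delta\to0$ in (1.3). The boundary of $C$ is null by a), so (1.5) follows.

For general $\theta$, multiply by a cutoff compactly supported in $(a,b)$, equal to $1$ except within $\delta$ of the ends, and with derivative $O(1/\delta)$. Since $\theta(a)=\theta(b)=0$, the product and its derivative converge boundedly on $(a,b)$ to $\theta$ and $\theta'$. ∎

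**LEMMA 1.2.** *If $P$ has the score $v$, then $J_N\le\frac94I_A(P)$ for every $N$, and $V_N\to v$ in $L^2(P)$.*

**PROOF.** Fix $i$. On each cell take $\theta(t)=6N_i^2(t-a)(b-t)$, and let $W_N(x)=\theta(x_i)$. Then $0\le W_N\le\frac32$, and (1.5) gives

$$V_{N,i}=E_N(W_Nv_i).$$

This proves the inequality.

The mean of $\theta$ over $[a,b]$ is $1$. So the function $\int_a^t(\theta(s)-1)\,ds$ vanishes at both ends, and it is bounded by $1/N_i$. Applying (1.5) to it, we obtain

$$\|E_NW_N-1\|_2\le\|v_i\|_2/N_i\to0 .$$

Consequently $E_N(W_Ng)\to g$ in $L^2(P)$ for uniformly continuous $g$. The operators $g\mapsto E_N(W_Ng)$ have norm at most $\frac32$, so the convergence extends to $g=v_i$. ∎

## 2. THE CONVERSE OF THE LEMMA.

**THEOREM 2.1.** *For every probability measure $P$ on $Q$, the following are equivalent:*

*a) $P$ has a score;*

*b) the sequence $J_N$ is bounded;*

*c) the means $\frac1R\sum_{N=1}^RJ_N$ are bounded.*

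*When they hold, $V_N$ converges to the score in $L^2(P)$ and $J_N\to I_A(P)$. In all cases*

$$\limsup_{N\to\infty}J_N=I_A(P).$$

The proof rests on two lemmas. The first is quoted from Davenport (1937). The inversion it expresses is also used in the arithmetic Fourier transform; see Schiff (2020).

**LEMMA 2.1** (Davenport). *Let $\mu$ be the Möbius function, and let $\beta_0$ equal $\beta$ off the integers and $0$ on them. Then, uniformly in real $t$,*

$$\sum_{d=1}^\infty\frac{\mu(d)}{d}\,\beta_0(dt)=-\frac1\pi\sin2\pi t .$$

The second lemma shows where the matrix $A$ comes from. It uses Weyl's theorem: if $1,\alpha_1,\dots,\alpha_k$ are rationally independent, the sequence $(q\alpha_1,\dots,q\alpha_k)$, $q\geq1$, is uniformly distributed modulo $1$ (Kuipers and Niederreiter, 1974, Chapter 1).

**LEMMA 2.2.** *Suppose $J_N=o(N^2)$. Then $P$-almost every $x$ has irrational coordinates and satisfies, for all $i,j$ and all integers $d\ge1$,*

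$$\lim_{R\to\infty}\frac1R\sum_{q=1}^R12\,\beta(qd\,x_i)\,\beta\big((qd+c_j-c_i)x_j\big)=A_{ij}(x).\tag{2.1}$$

**PROOF.** By (1.2) and the hypothesis, $\|E_N\beta(N_jx_j)\|_1\to0$. For any Borel set $H$, (1.1) then gives

$$\big\|E_N[\mathbf 1_H\,\beta(N_jx_j)]\big\|_1\le\tfrac12\|\mathbf 1_H-E_N\mathbf 1_H\|_1+\|E_N\beta(N_jx_j)\|_1\to0 .$$

Now let $H$ be a hyperplane $\sum a_jx_j=\gamma$, and put

$$Z_N=\sum_ja_j\frac N{N_j}\beta(N_jx_j)=N\sum_ja_j\,(x-M_N)_j .$$

On $H$ this equals $N(\gamma-\sum a_jM_{N,j})$, which depends only on the cell. Hence $\int_H|Z_N|\,dP=\|E_N(\mathbf 1_HZ_N)\|_1\to0$. Since $N/N_j\to1$, we have

$$\int_H\Big|\sum_ja_j\,\beta(N_jx_j)\Big|\,dP\to0 .\tag{2.2}$$

Take first $H=\{x_i=\gamma\}$. If $P(H)>0$, then (2.2) gives $\beta(m\gamma)\to0$ as $m\to\infty$. This is impossible, because it implies $|\beta(2m\gamma)|\to\frac12$. So these hyperplanes are null, and the coordinates are almost surely irrational.

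Take next $H=\{ax_i-bx_j=\gamma\}$, where $i\ne j$ and $a,b,\gamma$ are integers with $ab\ne0$. The integrand in (2.2) is bounded, so the means

$$\frac1R\sum_{N=1}^R\big|a\beta(N_ix_i)-b\beta(N_jx_j)\big|^2\tag{2.3}$$

tend to $0$ in $L^1(P|_H)$. Along a subsequence of values of $R$, they tend to $0$ at almost every $x\in H$. Fix such an $x$ with irrational coordinates.

The means of $\beta(N_ix_i)^2$ and of $\beta(N_jx_j)^2$ both tend to $1/12$. The triangle inequality applied to (2.3) then gives $b=\varepsilon a$ with $\varepsilon=\pm1$. For either sign,

$$\beta(N_ix_i)-\varepsilon\beta(N_jx_j)\equiv N(x_i-\varepsilon x_j)+c_ix_i-\varepsilon c_jx_j\pmod 1 .$$

Therefore the means of $\exp 2\pi\mathrm i\,[N(x_i-\varepsilon x_j)+c_ix_i-\varepsilon c_jx_j]$ tend to $1$ along the subsequence. Summing the geometric progression, we see that $x_i-\varepsilon x_j$ must be an integer, and then so must $c_ix_i-\varepsilon c_jx_j$. It follows that $(c_i-c_j)x_i$ is an integer. Hence $c_i=c_j$ and $A_{ij}(x)=\varepsilon$.

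There are countably many hyperplanes of this kind. So for almost every $x$, each pair $i,j$ falls in one of two cases.

- $A_{ij}(x)=\pm1$, which includes $i=j$. The summand in (2.1) is then $12A_{ij}(x)\beta(qd\,x_i)^2$.
- $1,x_i,x_j$ are rationally independent, and so $A_{ij}(x)=0$.

In both cases Weyl's theorem gives (2.1). ∎

**PROOF** (of Theorem 2.1). By Lemma 1.2, a) implies b) and the assertions about convergence. Clearly b) implies c). It remains to deduce a) from c); the formula for the upper limit then follows.

Suppose $\sum_{N\le R}J_N\le KR$ for all $R$. Then $J_N\le KN$, so Lemma 2.2 applies. Fix $i$ and $\varphi\in C_c^\infty(Q)$. For $m>c_i$, put $N=m-c_i$ and

$$T(m)=\int\varphi(M_N)\,V_{N,i}\,dP=12m\int\varphi(M_N)\,\beta(mx_i)\,dP .$$

Below, the constants in $O(\cdot)$ depend only on $\varphi$ and the $c_j$. Cauchy's inequality gives

$$|T(m)|\le\big(\|\varphi\|_2+O(1/m)\big)\,J_{m-c_i}^{1/2}.\tag{2.4}$$

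By Taylor's formula,

$$\varphi(M_N(x))=\varphi(x)-\sum_j\frac{\beta(N_jx_j)}{N_j}\,\partial_j\varphi(x)+O(m^{-2}).$$

Since $m/N_j=1+O(1/m)$, we obtain

$$T(m)=12m\int\varphi\,\beta(mx_i)\,dP-U(m)+O(1/m),\tag{2.5}$$

where $U$ is the bounded sequence

$$U(m)=\sum_j\int12\,\beta(mx_i)\,\beta\big((m+c_j-c_i)x_j\big)\,\partial_j\varphi\,dP .$$

The difficulty is the first term of (2.5), which has a large factor and a discontinuous integrand. We turn it into a sine and then remove it by averaging.

Let $q>c_i$. Put $m=qd$ in (2.5), multiply by $\mu(d)/d^2$, and sum over $d$. The series on the left converges absolutely, by (2.4) and $J_N\le KN$. Since $x_i$ is almost surely irrational, Lemma 2.1 yields

$$\sum_d\frac{\mu(d)}{d^2}T(qd)=-\frac{12}\pi\int\varphi\;q\sin(2\pi qx_i)\,dP-\sum_d\frac{\mu(d)}{d^2}U(qd)+O(1/q).\tag{2.6}$$

For $R>c_i$, let $q=q_1+q_2+q_3$, where the $q_k$ are independent and uniform on $\{R+1,\dots,2R\}$. Write $\langle\cdot\rangle$ for the mean over $q$. We have $3R<q\le6R$, and no value of $q$ has probability greater than $1/R$. We average (2.6) and let $R\to\infty$.

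For the sine term, $|\langle e^{2\pi\mathrm iq_1t}\rangle|\le1/(R\sin\pi t)$ when $0<t<1$. Hence

$$\big|\langle q\,e^{2\pi\mathrm iqt}\rangle\big|=3\,\big|\langle q_1e^{2\pi\mathrm iq_1t}\rangle\big|\,\big|\langle e^{2\pi\mathrm iq_1t}\rangle\big|^2\le\frac6{R\sin^2\pi t}.$$

As $\varphi$ has compact support in $Q$, the mean of the sine term tends to zero.

For the terms in $U$, note that given $q_2$ and $q_3$, the variable $q$ is uniform on $R$ consecutive integers of $[1,6R]$. So if the arithmetic means of a sequence converge, its means $\langle\cdot\rangle$ converge to the same limit. By (2.1) and dominated convergence, for each $d$,

$$\langle U(qd)\rangle\to\Lambda(\varphi):=\int(A\nabla\varphi)_i\,dP .$$

Since $U$ is bounded and $\sum\mu(d)/d^2=6/\pi^2$, the mean of the right side of (2.6) tends to $-6\Lambda(\varphi)/\pi^2$.

For the left side, we have

$$\langle J_{qd-c_i}\rangle\le\frac1R\sum_{N\le6Rd}J_N\le6Kd .$$

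Together with (2.4), this gives $\langle|T(qd)|\rangle\le(\|\varphi\|_2+O(1/R))\sqrt{6Kd}$. Therefore

$$|\Lambda(\varphi)|\le\frac{\pi^2}6\sqrt{6K}\,\Big(\sum_dd^{-3/2}\Big)\,\|\varphi\|_2 .$$

We finish as in Huber's treatment of the information. By the Riesz representation theorem, there is $v_i\in L^2(P)$ such that $\Lambda(\varphi)=-\int\varphi\,v_i\,dP$ for all $\varphi\in C_c^\infty(Q)$. This holds for each $i$, which is (1.3). ∎

**COROLLARY 2.1.** *Suppose that $P$ has a density, or that the $c_j$ are pairwise different. Then $J_N$ is bounded if and only if $I(P)<\infty$, and in that case $J_N\to I(P)$.*

*If moreover $|V_N|\le L$ almost surely for all large $N$, then $P$ has a positive density $f$, the function $\log f$ is Lipschitz with constant $L$, and $V_N\to\nabla f/f$ in $L^2(P)$.*

**PROOF.** The first part follows from the theorem and (1.4). In the second part $|v|\le L$, so $|\nabla f|\le Lf$ almost everywhere. Thus $\log(f+\delta)$ is Lipschitz with constant $L$ for every $\delta>0$, and we let $\delta\to0$. ∎

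**NOTE.** Boundedness along a subsequence is not enough, so the upper limit in Theorem 2.1 cannot be replaced by a limit. For $p=1$ and $c_1=0$, each of the following has infinite information:

- a density taking two different constant values on the two halves of $(0,1)$, for which $J_N=0$ when $N$ is even;
- the unit mass at $\frac12$, for which $J_N=0$ when $N$ is odd;
- the Cantor distribution, for which $J_N=0$ when $N$ is a power of $3$.

## 3. THE DISTRIBUTIONS WHICH HAVE A SCORE.

We now make condition (1.3) explicit. Cut $Q$ by the hyperplanes $x_i=\frac12$ and, for $i\ne j$ with $c_i=c_j$, by the hyperplanes $x_i=x_j$ and $x_i+x_j=1$. Two points belong to the same *face* if, for each of these hyperplanes, both lie on it or both lie strictly on the same side.

The faces are relatively open convex polytopes, of dimensions $0$ to $p$. The part of the relative boundary of a face which lies in $Q$ is a union of faces of lower dimension. On a face $F$ the matrix $A$ has a constant value $A_F$. We write $\sigma_F$ for Lebesgue measure on $F$ in its own dimension, and for the unit mass if $F$ is a point.

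Call a face *proper* if it lies in none of the hyperplanes $x_i=\frac12$. On a proper face put $\varepsilon_i=\operatorname{sign}(x_i-\frac12)$, and call $i,j$ equivalent if $c_i=c_j$ and $|x_i-\frac12|=|x_j-\frac12|$. Then $A_{ij}=\varepsilon_i\varepsilon_j$ for equivalent indices, and $A_{ij}=0$ otherwise. A vector $y$ is parallel to the face exactly when $\varepsilon_iy_i$ is constant on each class. Thus

$$\text{the rows of $A_F$ span the directions of a proper face $F$.}\tag{3.1}$$

Suppose a nonnegative $f_F\in W^{1,1}(F)$ is given on each proper face, and put $f_F=0$ on the other faces. For any face $G$ define

$$B_G=\sum_F f_F|_G\;A_F\,n_{GF},\qquad D_G=A_G\nabla f_G+B_G .$$

The sum runs over the faces $F$ of dimension $\dim G+1$ which have $G$ in their boundary. Here $f_F|_G$ is the trace, and $n_{GF}$ is the unit vector parallel to $F$, normal to $G$, and pointing into $F$. The gradient of $f_G$ is taken along $G$.

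**THEOREM 3.1.** *The sequence $J_N$ is bounded if and only if $P=\sum_Ff_F\,\sigma_F$, with functions $f_F$ as above, and*

$$\sum_G\int_G\frac{|D_G|^2}{f_G}\,d\sigma_G<\infty ,\tag{3.2}$$

*the sum being taken over all faces. In that case $J_N$ converges to the sum in (3.2).*

**PROOF.** A function in $W^{1,1}$ of a bounded Lipschitz domain has an integrable trace, for which the Gauss–Green formula holds (Evans and Gariepy, 1992, Section 4.3). In view of (3.1), for $\varphi\in C_c^1(Q)$ this formula reads

$$\int_Ff_F\,A_F\nabla\varphi\,d\sigma_F=-\int_F\varphi\,A_F\nabla f_F\,d\sigma_F-\sum_G\int_G\varphi\,f_F|_G\,A_Fn_{GF}\,d\sigma_G ,\tag{3.3}$$

where $G$ runs over the boundary faces of dimension $\dim F-1$.

If $P$ has the stated form, adding these identities gives

$$\int A\nabla\varphi\,dP=-\sum_G\int_G\varphi\,D_G\,d\sigma_G .$$

Under (3.2), $D_G$ vanishes almost everywhere on $\{f_G=0\}$. The function equal to $D_G/f_G$ on each $G$ is then a score, and Theorem 2.1 gives the limit.

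Conversely, let $J_N$ be bounded, so that $P$ has a score $v$. By Lemma 1.1, only proper faces carry mass. We prove by descending induction on $\dim G$ that $P|_G=f_G\sigma_G$, with $f_G$ as required, and that $D_G=vf_G$. This will give (3.2).

Let $\dim G=k$, and assume the claim for all faces of higher dimension. Let $\Omega$ be the union of $G$ and all those faces. Then $\Omega$ is open and $G$ is relatively closed in it. For $\varphi\in C_c^\infty(\Omega)$, subtract from (1.3) the identities (3.3) for the faces of dimension greater than $k$. We obtain

$$\int_GA_G\nabla\varphi\,dP=-\int\varphi\,d\tau ,$$

where $\tau$ is a finite vector measure on $\Omega$ whose restriction to $G$ is $vP|_G-B_G\sigma_G$. The left side vanishes when $\varphi$ is supported in $\Omega\setminus G$. Hence $\tau$ is carried by $G$, and

$$\int_GA_G\nabla\varphi\,dP=-\int_G\varphi\,v\,dP+\int_G\varphi\,B_G\,d\sigma_G .\tag{3.4}$$

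If $G$ is not proper, then $P|_G=0$ and (3.4) gives $B_G=0$. This is the claim for such a face.

If $G$ is proper, every test function on $G$ is the restriction of some $\varphi\in C_c^\infty(\Omega)$. By (3.1) and (3.4), all first derivatives of $P|_G$ along $G$ are finite measures. By the Remark in Section 1, $P|_G$ has a density $f_G$. Now (3.4) says that

$$A_G\nabla f_G=vf_G-B_G .$$

The right side is integrable on $G$. Therefore $f_G\in W^{1,1}(G)$ and $D_G=vf_G$. ∎

**COROLLARY 3.1.** *Let $p=2$ and $c_1=c_2$. Then $J_N$ is bounded if and only if the following two conditions hold.*

*a) $P$ is the sum of a part $f\,dx$, a part $g_+(t)\,dt$ on the points $(t,t)$, and a part $g_-(t)\,dt$ on the points $(t,1-t)$. Here $f$ is in $W^{1,1}$ on each of the four triangles between the diagonals, and $g_\pm$ are absolutely continuous on $[0,1]$.*

*b) With $\nabla f$ taken inside the triangles, and $[f]_\pm$ the jumps of $f$ across the diagonals,*

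$$\iint\frac{|\nabla f|^2}{f}\,dx+2\sum_\pm\int_0^1\frac{(g_\pm')^2+[f]_\pm^2}{g_\pm}\,dt<\infty .\tag{3.5}$$

*The limit of $J_N$ is then the left side of (3.5).*

**PROOF.** On the faces which are not proper, (3.2) requires $B_G=0$. On the four halves of the lines $x_i=\frac12$, this says that $f$ has no jump. At the center it says that neither $g_+$ nor $g_-$ has a jump, since the two diagonals have independent directions.

On each half of the diagonal $x_1=x_2$ we have $d\sigma_G=\sqrt2\,dt$ and $f_G=g_+/\sqrt2$. If $[f]_+$ is the trace from $x_1>x_2$ minus the trace from $x_1<x_2$, then

$$D_G=\tfrac1{\sqrt2}\,\big(g_+'+[f]_+,\ g_+'-[f]_+\big).$$

This gives the corresponding term of (3.5). The other diagonal follows by reflection. ∎

In particular, a density with a jump across a diagonal makes $J_N$ unbounded. If the density is constant on each triangle, mixing it with any positive amount of uniform mass on the two diagonals makes $J_N$ converge.

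Let us call $P$ *balanced* if, in every partition, the mass center of every cell of positive probability is its middle point.

**COROLLARY 3.2.** *If $J_N\to0$, then $P$ is balanced. Moreover:*

*a) a balanced distribution has on each face $G$ a polynomial density of degree at most $p-\dim G$, so the balanced distributions form a convex set of finite dimension;*

*b) if the $c_j$ are pairwise different, only the uniform distribution is balanced;*

*c) if $p=2$ and $c_1=c_2$, the balanced distributions are exactly the mixtures of the uniform distributions on the square and on its two diagonals.*

**PROOF.** If $J_N\to0$, then $I_A(P)=0$ by Theorem 2.1, and every $J_N$ vanishes by Lemma 1.2.

For a balanced distribution, Theorem 3.1 gives $A_G\nabla f_G=-B_G$ on every face. Since $B_G=0$ in dimension $p$, a) follows from (3.1) by descending induction. Part b) follows from (1.4), and c) from (3.5). ∎

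**NOTE.** The mixtures in c) form Fréchet's family of copulas (Nelsen, 2006).

For $p=3$ and cubic cells, nonconstant polynomials do occur. Put the measure $\frac12\,ds\,dt$ on the triangle $\{(s,s,t):0<t<s<1\}$ and on its two images under permutations of the coordinates. Add $\frac12(1-t)\,dt$ on the points $(t,t,t)$. The total mass is $1$, and each coordinate has mean $\frac5{12}+\frac1{12}=\frac12$. In a cell on the main diagonal, the measure is a scaled copy of the whole plus a uniform measure on the diagonal of the cell. In any other cell of positive mass it is uniform on a diagonal rectangle. So this distribution is balanced.

## 4. THE RANGE OF VALIDITY OF THE ESTIMATOR.

Let $X_1,\dots,X_n$ be independent with distribution $P$. For a cell $C$, let $\nu_C$ be the number of observations in it, $\bar X_C$ their mean, and $M_C$ its middle point. Omitting the empty cells, put

$$\hat V_{C,j}=12N_j^2\,(\bar X_C-M_C)_j,\qquad \hat J_{n,N}=\sum_C|\hat V_C|^2\,\frac{\nu_C}n .$$

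Apart from the normalization mentioned after (1.2), $\hat J_{n,N}$ is the trace of Winzer's estimator of the information matrix.

We call $N=N(n)$ *admissible* if $N\to\infty$ and $N^{p+2}/n\to0$. This is Winzer's condition that the number of cells tend to infinity and be $o(n^{p/(p+2)})$.

**THEOREM 4.1.** *Let $P$ be any probability measure on $Q$.*

*a) If $I_A(P)<\infty$, then $\hat J_{n,N}\to I_A(P)$ in probability for every admissible sequence.*

*b) If $I_A(P)=\infty$, then $\hat J_{n,N}\to\infty$ in probability for some admissible sequence.*

**PROOF.** Let $L=\max_jN_j$, and let $V_C$ be the value of $V_N$ on $C$. Put

$$\Delta=\sum_C|\hat V_C-V_C|^2\,\frac{\nu_C}n,\qquad Y=\frac1n\sum_{k=1}^n|V_N(X_k)|^2 .$$

The triangle inequality gives $|\hat J_{n,N}^{1/2}-Y^{1/2}|\le\Delta^{1/2}$.

Within a cell, the $j$-th coordinate has variance at most $1/(4N_j^2)$. Given $\nu_C\ge1$, the expectation of $|\hat V_C-V_C|^2$ is therefore at most $36pL^2/\nu_C$. There are at most $L^p$ cells, so

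$$E\Delta\le36pL^{p+2}/n .$$

Next, $EY=J_N$ and $|V_N|^2\le36pL^2$, so that $\operatorname{Var}Y\le36pL^2J_N/n$. If $J_N>0$, it follows that

$$E\big(Y^{1/2}-J_N^{1/2}\big)^2\le\frac{\operatorname{Var}Y}{J_N}\le\frac{36pL^2}n .$$

If $J_N=0$, then $Y=0$ almost surely. Thus, for every $P$,

$$E\big(\hat J_{n,N}^{1/2}-J_N^{1/2}\big)^2\le\frac{144\,p\,L^{p+2}}n .\tag{4.1}$$

Part a) follows from (4.1) and Theorem 2.1.

For b), Theorem 2.1 provides an infinite set of values of $N$ along which $J_N\to\infty$. For large $n$, let $N(n)$ be the largest of them not exceeding $n^{1/(p+3)}$. This sequence is admissible, and (4.1) gives the result. ∎

**COROLLARY 4.1.** *Divide the $j$-th side of the cube into $N+j$ equal parts, and let $P$ be any probability measure on $Q$. Then $\hat J_{n,N}$ is bounded in probability for every admissible sequence if and only if $P$ has a density with $I(P)<\infty$. In that case it converges in probability to $I(P)$.*

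**PROOF.** Take $c_j=j$ in Theorem 4.1 and use (1.4). ∎

**NOTE.** The choice of partition can change the answer completely. Let $X=(\xi,\xi)$, with $\xi$ uniform on $(0,1)$, so that Fisher's information is infinite. With $N\times N$ cells, the estimator tends to $0$ for every admissible sequence, just as for the uniform distribution on the square. With $(N+1)\times(N+2)$ cells, it tends to infinity for a suitable admissible sequence.
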